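# Random Line Minimization and the Optimal Oracle Approximation Exponents for Polynomial Optimization over Convex Bodies

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the minimization of a polynomial of fixed degree $d\geqslant2$ over a convex body in $\mathbb R^n$, given by a membership test and by inner and outer balls. One sweep of the coordinate lines through a random feasible point, followed by one transverse line minimization, attains a relative approximation ratio of order $n^{-(d-1)}$, in polynomial time and with constant probability. The previous bound for general bodies is of order $n^{-(3d-2)/2}$. The exponent $d-1$ is optimal among all methods that see the objective on $n^{1+o(1)}$ lines and make polynomially many membership tests. If the objective is known and only the tests are required to be polynomially many, the optimal exponent is $d/2$. For quadratic objectives, the optimal polynomial-time ratio in this oracle model is $\Theta(\log n/n)$. For $d\geqslant3$, lowering the exponent $d-1$ in polynomial time, with a second feasible point as a witness, is equivalent to lowering the known exponent for forms on the unit ball.**

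## I. Problem statement and introduction

### A. Notation

The Euclidean norm is written $\|\cdot\|$, its closed unit ball $\mathbb B$, and its unit sphere $\mathbb S$. A *form* is a homogeneous polynomial. For a multilinear form $T$, $\|T\|$ is the maximum of $|T|$ over unit arguments.

The symbols $c_d$ and $C_d$ stand for positive constants that depend only on $d$ and may change between occurrences. The *range* of a function on a set is the difference between its maximum and its minimum there.

### B. Problem statement

Let $f\in\mathbb R[x_1,\dots,x_n]$ have total degree at most $d$, with $n,d\geqslant2$. We study the problem

$$\left|\begin{array}{ll}\min & f(\mathbf x),\\ \text{with} & \mathbf x\in\Omega,\end{array}\right.\tag{1}$$

where $\Omega$ is compact and convex. Numbers $r,R>0$ with $r\mathbb B\subset\Omega\subset R\mathbb B$ are known, and $\Omega$ is otherwise accessible only through membership tests. Tests and elementary operations on real numbers have unit cost. *Polynomial* means polynomial in $n$ and $\log(2R/r)$, for fixed $d$.

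Let $\overline f=\max_\Omega f$, and let $\operatorname{osc}f$ be the range of $f$ on $\Omega$. A point $\mathbf x\in\Omega$ has *(relative approximation) ratio* $\tau$ if

$$\overline f-f(\mathbf x)\geqslant\tau\operatorname{osc}f.$$

The ratio is *witnessed* by $\mathbf x'\in\Omega$ if $f(\mathbf x')-f(\mathbf x)\geqslant\tau\operatorname{osc}f$. An algorithm *attains* a ratio, or a witnessed ratio, if on every instance it returns such a point, or such a pair, with probability at least $2/3$. A ratio $n^{-\gamma+o(1)}$ has *exponent* $\gamma$.

Calafiore and Possieri [1] address problem (1) by exact minimization along coordinate lines and, occasionally, along uniformly random transverse lines. They prove convergence in probability to the global minimum. Quantitative bounds for searches of this type are given in [2], and are exponential in $n$ in general. This leaves open what line minimization, or any other method, can guarantee after polynomially many steps.

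A constant ratio is out of reach unless P $=$ NP, already for quadratic programs [3]. The known guarantees for general $\Omega$ come from replacing it by an inscribed ellipsoid. For $d=2$ this gives a ratio of order $n^{-2}$ [4], [5]. For general $d$, He, Li and Zhang [6] obtain the order $n^{-(d-2)/2}\rho^{-d}$, where $\rho$ is the factor by which the ellipsoid must be dilated to contain $\Omega$. (The bound is quoted in [1] with the power $\rho^{-d/2}$. The example $f=-\|\mathbf x\|^d$, $\Omega=\rho\mathbb B$, with $d$ even, shows that $\rho^{-d}$ is unavoidable inside the ellipsoid.) Since a simplex requires $\rho\geqslant n$, the resulting exponent is $(3d-2)/2$. To our knowledge, this has not been improved for general bodies.

More is known in special cases. The maximum modulus of a form of degree $d$ on $\mathbb B$ can be approximated with ratio $c_dn^{-(d-2)/2}$ [7]. Logarithmic gains and trade-offs with the running time are studied in [8], [9]. The diameter of a body given by an oracle can be approximated within a factor of order $\sqrt{n/\log n}$, and no better [8], [10].

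Table I summarizes the results of this paper. All its entries allow polynomially many membership tests, and its lower bounds use no complexity assumption.

TABLE I: Best exponent for problem (1).

| Resources | Exponent | Theorems |
|---|---|---|
| $f$ seen on $O(n)$, or on $n^{1+o(1)}$, lines | exactly $d-1$ | 1, 2 |
| $f$ known, unlimited arithmetic | exactly $d/2$ | 2, 3 |
| $f$ known, polynomial time, $d=2$ | exactly $1$ | 1, 2 |
| $f$ known, polynomial time, $d\geqslant3$ | between $d/2$ and $d-1$ | 1, 2 |

Section II presents the method. Section III bounds the ratio attainable by any method. Section IV discusses the implementation and relates the gap in the last row, which is not closed here, to optimization on the ball.

## II. A random line minimization method with one transverse step

The method uses two operations that take polynomial time (see Section IV).

- **(P1)** Draw a point of $\Omega$ whose law is within total variation distance $e^{-n}/4$ of the uniform law.
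- **(P2)** Given $\mathbf c$, find $\mathbf y\in\Omega$ with $\mathbf c^\top\mathbf y\geqslant\max_{\mathbf z\in\Omega}\mathbf c^\top\mathbf z-r\|\mathbf c\|/2$.

A *trial* proceeds as follows. Draw $\mathbf x$ by (P1), and read $\nabla f(\mathbf x)$ from the restrictions of $f$ to the $n$ coordinate lines through $\mathbf x$. Apply (P2) to both $\nabla f(\mathbf x)$ and $-\nabla f(\mathbf x)$, and let $\mathbf y$ be the answer with the larger value of $|\nabla f(\mathbf x)^\top(\mathbf y-\mathbf x)|$. Return a minimizer of $f$ on the segment $[\mathbf x,\mathbf y]$, with a maximizer on this segment as the witness.

Trials can supply the transverse directions in the scheme of [1]. Fix $p\in[0,1)$ and $\hat{\mathbf x}^0\in\Omega$. At iteration $j$, choose with probability $p$ a random coordinate line through $\hat{\mathbf x}^j$. Otherwise, run a new trial and choose a line through $\hat{\mathbf x}^j$ and the returned minimizer. Let $\hat{\mathbf x}^{j+1}$ minimize $f$ on the part of the chosen line that lies in $\Omega$.

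**Theorem 1.** *There is an absolute constant $C$ such that, for every instance of problem (1) and every real $k\in[1,n]$, a trial has witnessed ratio*

$$\tau_k\doteq(Cd)^{-d}\,(k/n)^{d-1}$$

*with probability at least $e^{-k}/4$. Consequently, for every $\hat{\mathbf x}^0\in\Omega$ and $K\in\mathbb N$,*

$$\mathbb P\big(\overline f-f(\hat{\mathbf x}^j)\geqslant\tau_k\operatorname{osc}f,\ \forall j\geqslant K\big)\geqslant1-\big(1-\tfrac14(1-p)e^{-k}\big)^K.\tag{2}$$

*Proof.* We use three known inequalities.

- (Chebyshev.) If a univariate polynomial $g$ has degree at most $\ell$ and $0<\sigma\leqslant1$, then $\max_{[0,1]}|g|\leqslant(4/\sigma)^\ell\max_{[0,\sigma]}|g|$.
- (Markov.) If $g$ has degree at most $d$, then $\max_{[0,1]}|g'|$ is at most $d^2$ times the range of $g$ on $[0,1]$.
- (Carbery and Wright [11, Thm. 8].) If $\mathbf Z$ is uniform on a convex body and $h\neq0$ is a polynomial of degree at most $d$, then $\mathbb P(|h(\mathbf Z)|\leqslant\alpha\,\mathbb E|h(\mathbf Z)|)\leqslant C_0d\,\alpha^{1/d}$ for all $\alpha>0$, with $C_0$ absolute.

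Let $f$ be nonconstant and let $\mathbf X$ be uniform on $\Omega$. Choose a global minimizer or maximizer $\mathbf x^\circ$ of $f$ on $\Omega$ such that $|f(\mathbf x^\circ)-\mathbb Ef(\mathbf X)|\geqslant\frac12\operatorname{osc}f$. Define

$$\mathbf X_s\doteq(1-s)\mathbf X+s\mathbf x^\circ,\qquad\varphi(s)\doteq\mathbb Ef(\mathbf X_s).$$

Then $\varphi$ is a polynomial of degree at most $d$, and $|\varphi(1)-\varphi(0)|\geqslant\frac12\operatorname{osc}f$. Apply Chebyshev's inequality to $\varphi'$ with $\sigma=k/(2n)\leqslant\frac12$. It gives $s\in[0,\sigma]$ with

$$|\varphi'(s)|\geqslant\tfrac12\big(\tfrac k{8n}\big)^{d-1}\operatorname{osc}f.$$

Let $h(\mathbf x)\doteq\nabla f(\mathbf x)^\top(\mathbf x^\circ-\mathbf x)$, a polynomial of degree at most $d$. Since $\mathbf x^\circ-\mathbf X_s=(1-s)(\mathbf x^\circ-\mathbf X)$, we have $\mathbb Eh(\mathbf X_s)=(1-s)\varphi'(s)$. The point $\mathbf X_s$ is uniform on $\Omega_s=(1-s)\Omega+s\mathbf x^\circ\subset\Omega$. By the Carbery–Wright inequality,

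$$|h(\mathbf x)|\geqslant\tfrac14(2C_0d)^{-d}\big(\tfrac k{8n}\big)^{d-1}\operatorname{osc}f\tag{3}$$

on at least half of $\Omega_s$. The relative volume of $\Omega_s$ in $\Omega$ is $(1-s)^n\geqslant e^{-2sn}\geqslant e^{-k}$. Hence the point drawn by (P1) satisfies (3) with probability at least $e^{-k}/2-e^{-n}/4\geqslant e^{-k}/4$.

For such a point, put $\mathbf c=\nabla f(\mathbf x)$ and $M=\max_{\mathbf z\in\Omega}|\mathbf c^\top(\mathbf z-\mathbf x)|$. We have $M\geqslant|h(\mathbf x)|$ because $\mathbf x^\circ\in\Omega$, and $M\geqslant r\|\mathbf c\|$ because $r\mathbb B\subset\Omega$. Thus

$$|\mathbf c^\top(\mathbf y-\mathbf x)|\geqslant M-r\|\mathbf c\|/2\geqslant|h(\mathbf x)|/2.$$

The left side is $|g'(0)|$ for $g(t)=f(\mathbf x+t(\mathbf y-\mathbf x))$. By Markov's inequality, the range of $f$ on $[\mathbf x,\mathbf y]$ is at least $|h(\mathbf x)|/(2d^2)$. Together with (3), this proves the first statement.

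Finally, the trials are independent, and $f(\hat{\mathbf x}^j)$ is nonincreasing and no larger than the value returned by any earlier trial. This gives (2). □

*Remark 1.* The best of $14$ trials, which inspect $14(n+1)$ lines, attains the witnessed ratio $c_dn^{-(d-1)}$. More generally, taking $k=\log(J/5)$ shows that $J$ trials attain $c_d(\log J/n)^{d-1}$, for $14\leqslant J\leqslant e^n$.

*Remark 2.* Optimizing the linearization over $\Omega$ is the step of Frank and Wolfe [12]. Here the selected direction may be one of ascent. This is what allows the proof to use $|\varphi'|$ regardless of its sign.

*Example 1.* No bound such as (2) holds for uniformly distributed transverse directions, because of the corner effect noted in [13]. Let $n\geqslant3$ and $\mathbf u=n^{-1/2}[\,1\ \cdots\ 1\,]^\top$. Up to a translation, take $\Omega=\{\mathbf x:\|\mathbf x\|/\sqrt2\leqslant\mathbf u^\top\mathbf x\leqslant1\}$ and $f=-\mathbf u^\top\mathbf x$, and start at the apex. No coordinate line enters $\Omega$, and a uniformly random line enters it with probability at most $2e^{-n/4}$. With probability at least $1-2Ke^{-n/4}$, the $K$-th iterate is therefore still the maximizer of $f$.

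## III. Bounds on the ratio attainable by any method

The restriction of $f$ to a line is determined by $d+1$ values. The next theorem therefore applies to all methods based on line minimization, whatever their memory and their rule for choosing the lines.

For even $d$, part (i) is essentially the diameter bound of [8], [10], and the device of a hidden spike comes from those works. Part (ii) combines it with the spiked tensor model [14] and with a truncated likelihood ratio, as used for matrices in [15].

**Theorem 2.** *Fix $d\geqslant2$ and let $n$ be sufficiently large. Suppose that a randomized algorithm makes at most $N\geqslant n$ membership tests and attains ratio $\tau$ on all instances with $r=1/n$ and $R=n$. Put $k=\log N$.*

*(i) Even if the algorithm is given the coefficients of $f$,*
$$\tau\leqslant C_d\,(k/n)^{d/2}.$$

*(ii) If it accesses $f$ only through at most $Q\geqslant n$ evaluations, at adaptively chosen points of $\mathbb R^n$, then*
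$$\tau\leqslant C_d\sqrt{kQ/n}\;(k/n)^{d-1}.$$

*Proof.* In each part we construct a random instance on which, with probability at least $0.8$, the output is infeasible or its ratio does not exceed the stated bound. This suffices, since the algorithm succeeds with probability at least $2/3$. We condition on its random choices, so that it is deterministic, and count its output as one more tested point.

Put $D=c_d\sqrt{n/k}$, with $c_d$ sufficiently small. We may assume $D\geqslant1$, since otherwise both bounds follow from $\tau\leqslant1$. The bodies will have the form

$$\Omega=\operatorname{conv}(\mathcal C\cup\{D\mathbf v\}),\tag{4}$$

where $\mathcal C$ is closed and convex, $D^{-1}\mathbb B\subset\mathcal C\subset\mathbb B$, and $\|\mathbf v\|\leqslant\sqrt d$. They satisfy the required inclusions, and each of their points is $t\mathbf v+\mathbf y$ with $t\geqslant0$ and $\mathbf y\in\mathcal C$.

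Call $\mathbf x$ *blind* if $\mathbf x=\mathbf 0$, or if $\mathbf w=\mathbf x/\|\mathbf x\|$ satisfies $\mathbf w\in\mathcal C$ and $\mathbf w^\top\mathbf v<1/D$. In the latter case $\mathbf w^\top\mathbf z\leqslant1$ for all $\mathbf z\in\Omega$. Hence a blind point belongs to $\Omega$ exactly when it belongs to $\mathbb B$, and then it belongs to $\mathcal C$.

The *simulated run* is the one in which the tests are answered for $\mathbb B$, stopped if it exceeds the allowed numbers of queries. If all its tested points are blind, it coincides with the true run.

We use two standard estimates. If $\mathbf u$ is uniform on the unit sphere of $\mathbb R^m$, $\|\mathbf w\|\leqslant1$ and $a>0$, then

$$\mathbb P(\mathbf w^\top\mathbf u\geqslant a)\leqslant e^{-ma^2/2}.\tag{5}$$

Also, by a net argument, a $d$-linear form $G$ on $\mathbb R^m$ with independent standard normal coefficients satisfies $\|G\|\leqslant C_d\sqrt m$ with probability at least $1-e^{-m}$.

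*Part (i).* Let $\mathcal C=\mathbb B$ and $m=\lfloor n/3\rfloor$. We first construct a fixed form $T$ of degree $d$ and a random vector $\mathbf v$ such that, for all $\mathbf z\in\mathbb R^n$ and $\mathbf w\in\mathbb S$,

$$|T(\mathbf z)|\leqslant\|\mathbf z\|^d,\qquad\mathbb P(T(\mathbf v)\geqslant c_d)\geqslant0.9,\qquad\mathbb P(\mathbf w^\top\mathbf v\geqslant1/D)\leqslant3e^{-m/(18D^2)}.\tag{6}$$

For even $d$, take $T=\|\mathbf z\|^d$ and $\mathbf v$ uniform on $\mathbb S$.

For odd $d$, let $\mathbf u_1,\mathbf u_2$ be independent uniform unit vectors in $\mathbb R^m$. For a Gaussian trilinear form $G$, the vector $G(\mathbf u_1,\mathbf u_2,\cdot)$ is standard normal, so its norm exceeds $\sqrt m/2$ with probability tending to one. By Fubini's theorem, some rescaled realization $A$ of $G$ has $\|A\|\leqslant1$ and satisfies $\|A(\mathbf u_1,\mathbf u_2,\cdot)\|\geqslant c$ with probability at least $0.9$, where $c>0$ is absolute. With $\mathbf z_1,\mathbf z_2,\mathbf z_3$ the first three blocks of $m$ coordinates of $\mathbf z$, set

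$$T(\mathbf z)=A(\mathbf z_1,\mathbf z_2,\mathbf z_3)\|\mathbf z\|^{d-3},\qquad\mathbf v=(\mathbf u_1,\mathbf u_2,A(\mathbf u_1,\mathbf u_2,\cdot),\mathbf 0).$$

Then $T(\mathbf v)\geqslant\|A(\mathbf u_1,\mathbf u_2,\cdot)\|^2$. Moreover, $\mathbf w^\top\mathbf v=\mathbf w_1^\top\mathbf u_1+\mathbf w_2^\top\mathbf u_2+A(\mathbf u_1,\mathbf u_2,\mathbf w_3)$. Estimate (5) applies to each term, conditionally on $\mathbf u_2$ for the last one. This proves (6).

Take $f=-T$. The simulated run does not depend on $\mathbf v$. By (6) and the choice of $D$, with probability at least $0.8$ all its tested points are blind and $T(\mathbf v)\geqslant c_d$. In this event, for $t\geqslant0$ and $\mathbf y\in\mathbb B$,

$$T(t\mathbf v+\mathbf y)\geqslant c_dt^d-C_d(1+t)^{d-1},$$

so $\overline f\leqslant C_d$. A feasible output lies in $\mathbb B$, where $f\geqslant-1$. Since $\operatorname{osc}f\geqslant f(\mathbf 0)-f(D\mathbf v)\geqslant c_dD^d$, its ratio is at most $C_dD^{-d}$.

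*Part (ii).* Let $m=\lfloor n/d\rfloor$, and let $\mathbf x_1,\dots,\mathbf x_d$ be the first $d$ blocks of $m$ coordinates of $\mathbf x$. Draw independent uniform unit vectors $\mathbf v_1,\dots,\mathbf v_d\in\mathbb R^m$ and an independent Gaussian $d$-linear form $G$. Use (4) with

$$\mathbf v=(\mathbf v_1,\dots,\mathbf v_d,\mathbf 0),\qquad\mathcal C=\{\mathbf x\in\mathbb B:|\mathbf v_i^\top\mathbf x_i|\leqslant1/D,\ i=1,\dots,d\}.$$

Define

$$f(\mathbf x)=G(\mathbf x_1,\dots,\mathbf x_d)-\lambda\prod_{i=1}^d\mathbf v_i^\top\mathbf x_i,\qquad\lambda\doteq\sqrt{k/b},\qquad b\doteq e^2(4k)^dQ/m^d.$$

Up to a factor depending on $d$, the bound in (ii) equals $\sqrt n/(\lambda D^d)$. Choose $\Gamma=C_d\sqrt n$ with $\mathbb P(\|G\|\leqslant\Gamma)\geqslant0.9$. If $\lambda<3^d\Gamma$, then (ii) follows from (i), so assume $\lambda\geqslant3^d\Gamma$.

Firstly, we show that all tested points of the simulated run are blind with probability at least $0.9$. Put $V=\mathbf v_1\otimes\cdots\otimes\mathbf v_d$. An evaluation of $f$ is the inner product of $G-\lambda V$ with a tensor chosen by the algorithm. By Gram–Schmidt orthogonalization, the evaluations are equivalent to observations

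$$y_j=\langle G,E_j\rangle+\mu_j,\qquad\mu_j=-\lambda\langle V,E_j\rangle,\qquad j=1,\dots,Q,$$

where the $E_j$ are orthonormal and $E_j$ is determined by $y_1,\dots,y_{j-1}$. If there are fewer than $Q$ independent evaluations, we append standard normal observations with $E_j=0$. Given $\mathbf v$ and the past, $y_j$ has law $\mathcal N(\mu_j,1)$.

Put $S_j=\sum_{l\leqslant j}\langle V,E_l\rangle^2$. Let $\mathcal E$ be the event that $S_Q\leqslant b$ and all tested points are blind. It is determined by $(\mathbf v,y_1,\dots,y_Q)$. Besides the true law $\mathbb P$ of this vector, consider two others, with the same law of $\mathbf v$ and unit conditional variances:

- under $\mathbb P_0$, each conditional mean $\mu_j$ is replaced by $0$;
- under $\mathbb P_1$, it is replaced by $\tilde\mu_j$, which is $\mu_j$ if $S_j\leqslant b$ and $0$ otherwise.

The densities of $\mathbb P$ and $\mathbb P_1$ agree on $\mathcal E$, so $\mathbb P(\mathcal E^c)=\mathbb P_1(\mathcal E^c)$. Each $\tilde\mu_j$ is determined by $\mathbf v$ and the past, and $\sum_j\tilde\mu_j^2\leqslant\lambda^2b=k$. The likelihood ratio $L=\mathrm d\mathbb P_1/\mathrm d\mathbb P_0$ therefore satisfies

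$$\mathbb E_0L^2\leqslant e^k\,\mathbb E_0\exp\sum_j(2\tilde\mu_jy_j-2\tilde\mu_j^2)=e^k.$$

By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E^c)\leqslant\big(e^k\,\mathbb P_0(\mathcal E^c)\big)^{1/2}.\tag{7}$$

Under $\mathbb P_0$, the run is independent of $\mathbf v$, and we condition on it. Then $S_Q=\|\Pi V\|^2$ for a fixed orthogonal projection $\Pi$ of rank at most $Q$, and $\mathbb E_0S_Q\leqslant Q/m^d$.

Gaussian polynomials of degree $d$ satisfy $\|\cdot\|_{L^q}\leqslant q^{d/2}\|\cdot\|_{L^2}$ for $q\geqslant2$ [16, Thm. 5.10]. By Minkowski's inequality, the same holds for $\|\Pi(\mathbf g_1\otimes\cdots\otimes\mathbf g_d)\|$, with independent standard normal vectors $\mathbf g_i$. It then holds for $\|\Pi V\|$, because we may write $\mathbf g_i=\|\mathbf g_i\|\mathbf v_i$ with independent radii, whose $L^q$ norms are at least their $L^2$ norms. Taking $q=4k$ gives $\mathbb P_0(S_Q>b)\leqslant e^{-4k}$.

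A point with direction $\mathbf w$ is blind if $|\mathbf v_i^\top\mathbf w_i|<1/(dD)$ for all $i$. By (5) and the choice of $D$,

$$\mathbb P_0(\mathcal E^c)\leqslant e^{-4k}+2d(N+1)e^{-m/(2d^2D^2)}\leqslant2e^{-4k}.$$

Since $k\geqslant\log n$, (7) gives $\mathbb P(\mathcal E^c)\leqslant0.1$.

Secondly, we bound the ratio when $\mathcal E$ occurs and $\|G\|\leqslant\Gamma$. For $t\geqslant0$ and $\mathbf y\in\mathcal C$,

$$f(t\mathbf v+\mathbf y)\leqslant\Gamma(1+t)^d-\lambda\prod_{i=1}^d(t+\varepsilon_i),\qquad|\varepsilon_i|\leqslant1/D\leqslant1.$$

If $t\geqslant2$, the right side is at most $\Gamma(3t/2)^d-\lambda(t/2)^d\leqslant0$. The product can be negative only if $t<1/D$, and then its modulus is at most $(2/D)^d$. Hence $\overline f\leqslant3^d\Gamma+2^d\lambda D^{-d}$.

A feasible output $\mathbf x$ lies in $\mathcal C$, so $f(\mathbf x)\geqslant-\Gamma-\lambda D^{-d}$. Since $\lambda D^{-d}\leqslant C_d\sqrt{k/Q}\leqslant C_d$, we obtain $\overline f-f(\mathbf x)\leqslant C_d\sqrt n$. On the other hand,

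$$\operatorname{osc}f\geqslant f(\mathbf 0)-f(D\mathbf v)\geqslant(\lambda-\Gamma)D^d\geqslant\lambda D^d/2.$$

The ratio is thus at most $C_d\sqrt n/(\lambda D^d)$. □

*Remark 3.* The proof also covers queries for an exact maximizer of a linear function, or for the exact end points of a chord through a point already found feasible. Indeed, the answers for $\mathbb B$ are correct for $\Omega$ whenever the returned points are blind.

By part (ii), the exponent $d-1$ of Theorem 1 cannot be lowered with $n^{1+o(1)}$ lines, even with $\exp(n^{o(1)})$ tests. For $d=2$, part (i) and Remark 1 give matching bounds of order $\log n/n$ in polynomial time.

We now show that the exponent in part (i) is attained for every $d$. Let $\mathcal L\doteq\Omega-\Omega$. We need a third polynomial-time operation, which finds a nearly longest chord in a given direction, together with a certificate.

- **(P3)** Given $\mathbf x\neq\mathbf 0$, find $\mathbf a,\mathbf b\in\Omega$, $\theta>0$ and $\mathbf w$ such that $\mathbf a-\mathbf b=\theta\mathbf x$, $\theta\,\mathbf w^\top\mathbf x\geqslant\frac12$, and $|\mathbf w^\top\mathbf z|\leqslant1$ for all $\mathbf z\in\mathcal L$.

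The proof below uses Khachiyan's determinant argument [17] on tensor powers, which Barvinok [18] used to approximate norms. The algorithm never needs a good approximation of the whole body. It corrects an outer approximation only in the directions selected by the objective.

**Theorem 3.** *Suppose that $f$ is known. For every integer $k\in[1,n]$, a deterministic algorithm attains the witnessed ratio $c_d(k/n)^{d/2}$, with a number of membership tests that is $\binom{n+k-1}{k}$ times a polynomial. No bound on its arithmetic cost is asserted.*

*Proof.* Write $f=f(\mathbf 0)+f_1+\dots+f_d$, where $f_j$ is a form of degree $j$, and put $M_j=\max_{\mathcal L}|f_j|$. Since $\Omega\subset\mathcal L$, we have $\operatorname{osc}f\leqslant2\sum_jM_j$.

For $\mathbf a,\mathbf b\in\Omega$, consider the grid

$$\{(i\mathbf a+l\mathbf b)/d:\ i,l\in\{0,\dots,d\},\ i+l\leqslant d\}\subset\Omega,$$

which contains $\mathbf 0$. By interpolation, the coefficients of the bivariate polynomial $f(\alpha\mathbf a+\beta\mathbf b)-f(\mathbf 0)$ are bounded by $C_d$ times the range of $f$ on this grid. Its part of degree $j$ takes the value $f_j(\mathbf a-\mathbf b)$ at $(\alpha,\beta)=(1,-1)$. Hence the range of $f$ on the grid is at least $c_d|f_j(\mathbf a-\mathbf b)|$. It therefore suffices to find, for each $j$, points $\mathbf a,\mathbf b\in\Omega$ with

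$$|f_j(\mathbf a-\mathbf b)|\geqslant c_d(k/n)^{d/2}M_j.\tag{8}$$

The space of symmetric tensors of order $k$ has dimension $\Delta=\binom{n+k-1}{k}\leqslant(2en/k)^k$. Put

$$\theta_0\doteq\tfrac12(6\Delta)^{-1/(2k)}\geqslant\tfrac1{12}\sqrt{k/n}.$$

We maintain a positive definite operator $A$ on this space such that $q(\mathbf x)\doteq\langle\mathbf x^{\otimes k},A\mathbf x^{\otimes k}\rangle$ is at most $1$ on $\mathcal L$. Start from $A=(2R)^{-2k}I$, and repeat the following steps.

1. Without testing membership, find $\mathbf x$ with $q(\mathbf x)=1$ and $|f_j(\mathbf x)|\geqslant\kappa\max_{q\leqslant1}|f_j|$. A finite search achieves $\kappa=\frac12$.
2. Apply (P3) to $\mathbf x$. If $\theta\geqslant\theta_0$, return $\mathbf a,\mathbf b$.
3. Otherwise, put $\boldsymbol\omega=\mathbf w^{\otimes k}$ and replace $A$ by $(1-\frac1\Delta)A+\frac1\Delta\boldsymbol\omega\boldsymbol\omega^\top$.

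Step 3 preserves the inequality $q\leqslant1$ on $\mathcal L$, by (P3). Thus, on termination, $|f_j(\mathbf a-\mathbf b)|=\theta^j|f_j(\mathbf x)|\geqslant\kappa\theta_0^dM_j$, which gives (8).

It remains to count the iterations. In step 3 we have $(\mathbf w^\top\mathbf x)^{2k}\geqslant(2\theta_0)^{-2k}=6\Delta$. By the Cauchy–Schwarz inequality,

$$\boldsymbol\omega^\top A^{-1}\boldsymbol\omega\geqslant\langle\boldsymbol\omega,\mathbf x^{\otimes k}\rangle^2/q(\mathbf x)\geqslant6\Delta.$$

The update therefore multiplies $\det A$ by

$$\big(1-\tfrac1\Delta\big)^{\Delta-1}\big(1-\tfrac1\Delta+\tfrac1\Delta\boldsymbol\omega^\top A^{-1}\boldsymbol\omega\big)\geqslant6/e>2.$$

Since $2r\mathbb B\subset\mathcal L$, we have $\|\mathbf w\|\leqslant1/(2r)$, and the eigenvalues of $A$ never exceed $(2r)^{-2k}$. Hence there are at most $2k\Delta\log_2(R/r)$ updates. □

For $k=1$, Theorem 3 gives the exponent $d/2$ with polynomially many tests. More generally, let $0<\alpha<1$ and let $\log(R/r)$ be polynomially bounded in $n$. Taking $k=\lfloor n^\alpha/(2\log n)\rfloor$ and comparing with Theorem 2(i), the optimal exponent with $\exp(n^\alpha)$ tests is $(1-\alpha)d/2$.

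## IV. Implementation notes and complexity

The operations (P1)–(P3) follow from three known results on a convex body given by membership tests and by inner and outer balls. Each algorithm below takes polynomial time, with polynomial dependence on $\log(1/\epsilon)$ where an accuracy $\epsilon$ is prescribed.

- A convex function that can be evaluated to any accuracy can be minimized to accuracy $\epsilon$, deterministically [19, Sec. 4.3].
- An affine map making $R/r$ polynomial in $n$ can be computed deterministically [19, Sec. 4.6].
- After such a map, hit-and-run samples the uniform law to total variation accuracy $\epsilon$ [20].

The last two give (P1), and the first gives (P2). A slight contraction towards the origin makes approximately feasible answers feasible.

For (P3), duality gives

$$\theta^\star\doteq\max\{\theta:\mathbf b\in\Omega,\ \mathbf b+\theta\mathbf x\in\Omega\}=\min_{\mathbf u^\top\mathbf x=1}\ \max_{\mathbf z\in\mathcal L}\mathbf u^\top\mathbf z.$$

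Both sides are convex programs, and the inner maximum is evaluated by two linear optimizations over $\Omega$. Solving each side within a factor $\sqrt2$ and setting $\mathbf w=\mathbf u/(2\theta)$ yields (P3).

No root finding is needed in a trial. By Markov's inequality, the range of $f$ on $2d^2+1$ equally spaced points of $[\mathbf x,\mathbf y]$ is at least half of its range on the segment. Comparing these points changes only the constant in Theorem 1.

For $k=1$, the set $\{q\leqslant1\}$ in the proof of Theorem 3 is an ellipsoid, and step 1 is the only step that may take more than polynomial time. We use the following result of [7]: for a $j$-linear form $T$ on $\mathbb R^n$, with $j\geqslant2$ fixed, unit vectors such that

$$T(\mathbf u_1,\dots,\mathbf u_j)\geqslant n^{-(j-2)/2}\|T\|\tag{9}$$

can be found in polynomial time. If $T$ is the symmetric $d$-linear form of a form $g$, the polarization identity gives signs such that

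$$\big|g\big((\pm\mathbf u_1\pm\dots\pm\mathbf u_d)/d\big)\big|\geqslant d!\,d^{-d}\,|T(\mathbf u_1,\dots,\mathbf u_d)|.\tag{10}$$

Using (9) and (10) in step 1 recovers the exponent $\frac d2+\frac{d-2}2=d-1$. The last theorem shows that, for witnessed ratios, the second summand is the only obstacle to a smaller exponent.

**Theorem 4.** *For each fixed $d\geqslant3$, the following statements are equivalent.*

*(a) For some $\delta>0$, a randomized polynomial-time algorithm, given the coefficients of $f$, attains the witnessed ratio $c_dn^{-(d-1)+\delta}$ for problem (1).*

*(b) For some $\delta>0$, a randomized polynomial-time algorithm, given a form $g$ of degree $d$, finds with probability at least $2/3$ a point $\mathbf x\in\mathbb B$ with $|g(\mathbf x)|\geqslant c_dn^{-(d-2)/2+\delta}\max_{\mathbb B}|g|$.*

*Proof.* Assume (b), and run the algorithm of Theorem 3 with $k=1$. In step 1, map the ellipsoid linearly onto $\mathbb B$, and apply (b) to the form $x_0^{d-j}f_j(\mathbf x)$ in $n+1$ variables. Its maximum modulus on the unit ball is at least $2^{-d/2}\max_{\mathbb B}|f_j|$. Dropping $x_0$ and normalizing $\mathbf x$ thus implements step 1 with $\kappa=c_dn^{-(d-2)/2+\delta}$. By repeating each call and keeping the best answer, all the polynomially many calls succeed with probability at least $2/3$. The witnessed ratio is $c_d\kappa n^{-d/2}$, which proves (a).

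Assume (a), with $\delta\leqslant1$ without loss of generality. Put $\epsilon=\delta/(d+1)$ and $D=n^{1/2-\epsilon}$. Given $g$, let $T$ be its symmetric multilinear form. Run the algorithm of (a), within its time bound, on $f=g$ with $r=1$ and $R=D$, answering all tests for $\mathbb B$. Collect the following candidates:

- those of its two outputs that lie in $\mathbb B$;
- for the direction $\mathbf w\in\mathbb S$ of each nonzero tested point or output, the points in (10), where $\mathbf u_1=\mathbf w$ and $\mathbf u_2,\dots,\mathbf u_d$ are obtained by applying (9) to $T(\mathbf w,\cdot,\dots,\cdot)$.

Return the candidate with the largest $|g|$.

Let $M=\max_{\mathbb B}|g|$ be attained at $\mathbf v\in\mathbb S$, and let $\Omega=\operatorname{conv}(\mathbb B\cup\{D\mathbf v\})$. With probability at least $2/3$, the random choices are such that the algorithm of (a) would succeed on this body. Fix such choices.

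If all tested points and outputs are blind, the simulated run is the true run on $\Omega$, and both outputs lie in $\mathbb B$. The range of $g$ on $\Omega$ is at least $MD^d$. Hence one output $\mathbf x$ satisfies

$$|g(\mathbf x)|\geqslant c_dn^{-(d-1)+\delta}D^dM=c_dn^{-(d-2)/2+\epsilon}M.$$

Otherwise, one of the directions satisfies $\mathbf w^\top\mathbf v\geqslant1/D$. The Lagrange condition at $\mathbf v$ gives $T(\mathbf w,\mathbf v,\dots,\mathbf v)=g(\mathbf v)\,\mathbf w^\top\mathbf v$, so $\|T(\mathbf w,\cdot,\dots,\cdot)\|\geqslant M/D$. By (9) and (10), some candidate satisfies

$$|g(\mathbf x)|\geqslant c_dn^{-(d-3)/2}M/D=c_dn^{-(d-2)/2+\epsilon}M.$$

In both cases (b) holds, with $\epsilon$ in place of $\delta$. □
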